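# Edge Bounds and Parities in Bounded-Degree Subset TSP: Limits of LP Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Bounded-Degree Subset Traveling Salesman problem (BDSTSP), one seeks a cheap closed walk through a set of terminals with degree at most b_v at each vertex v. Friggstad and Mousavi round its natural LP with a constant loss in cost and an additive loss in degree. They ask whether an algorithm can also respect most *edge bounds*, which forbid using certain edges twice.

We determine the exact fraction that rounding this LP can guarantee. If at most λb_v + O(1) violated edges may meet at each vertex v, the optimal fraction of violated edge bounds is max{1/3, 1/2 − λ}. We give instances with a feasible LP that rule out any smaller constant. A polynomial-time algorithm attains this fraction at cost at most 4 times the LP value, with degrees at most b_v + 14. For arbitrary algorithms, we show that getting below some positive constant fraction is NP-hard.

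We prove two further lower bounds for the case where every vertex is a terminal. First, suppose that no edge bound may be violated and that the LP uses each bounded edge to an extent of at most θ. Additive degree violation is then achievable for θ ≤ 1/2, but not for θ > 17/27. Second, if the walk is replaced by a connected multigraph with prescribed degree parities, the standard LP has integrality gap at least 2 for every constant additive violation. Without degree bounds, that gap is known to be at most 11/7.

## 1 Introduction

A heavy vehicle serving a set of locations disturbs the junctions it crosses, and it also disturbs the streets between them. A planner may therefore limit the visits to each junction and ask that certain streets be driven only once. These requests cannot always be met together. We ask how many of the street limits can be kept if the tour must stay cheap and nearly respect the junction limits.

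An instance of BDSTSP consists of a graph G = (V, E), costs c_e ≥ 0, terminals X ⊆ V with |X| ≥ 2, and even bounds b_v. A *tour* is a connected multiset Q of edges that covers X and has even degree d_Q(v) at every vertex. An (α, +d)-approximation loses a factor of at most α in cost and has d_Q(v) ≤ b_v + d for all v.

Friggstad and Mousavi [5] introduced the problem and gave (5/3, +4)-, (13/8, +6)- and (3/2, +8)-approximations. Lee, Kwak and An [14] improved 13/8 to 14/9 and obtained (3/2, +2) when X = V. Neither paper gives a guarantee for edge bounds. The last paragraph of [5] observes that meeting edge bounds exactly is NP-hard and asks whether most of them can be met.

An edge with bound 0 can be deleted, and no tour needs an edge more than twice. So we add to the input a set B ⊆ E of *bounded edges*, each with bound 1. A tour *violates* e ∈ B if it uses e at least twice. We write viol_Q(v) for the number of violated edges incident to v.

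For 0 < θ ≤ 1, consider the following LP.

  minimize  Σ_e c_e x_e  (LP_θ)

  subject to x(δ(S)) ≥ 2 for all S with ∅ ≠ S ∩ X ≠ X,

       x(δ(v)) ≤ b_v for all v ∈ V,

       0 ≤ x_e ≤ θ for e ∈ B, and 0 ≤ x_e ≤ 2 for e ∉ B.

Let lp_θ be its value. LP_1 is the natural relaxation of [5] with the edge bounds added, and we write lp for lp_1.

### 1.1 Our Results and Techniques

One would like the violated edges to be few, and one would like them not to gather at any single vertex. These two goals conflict. Put

  φ(λ) = max{1/3, 1/2 − λ}.

▶ **Theorem 1.** *For all λ, D ≥ 0 and ε > 0, there is an instance with X = V, B = E, unit costs and feasible LP_1 that has the following property. Every random tour Q with E[viol_Q(v)] ≤ λb_v + D for all v*

- *violates at least (φ(λ) − ε)|B| edges in expectation, and*
- *has expected cost at least (1 + φ(λ) − ε)·lp.*

*No restriction on the degrees of Q is assumed.*

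The instances are simple. The main work is to show that there are no worse ones, even when costs, vertex bounds and non-terminals are present.

▶ **Theorem 2.** *Let λ ∈ [0, 1/6] be rational and let LP_1 be feasible. In polynomial time one can list a distribution over tours, of expected cost at most (3 − 2λ)·lp, that violates each e ∈ B with probability at most 1/2 − λ. Every listed tour Q costs at most 4·lp and satisfies*

  *d_Q(v) ≤ b_v + 14 and viol_Q(v) ≤ λb_v + 7 for all v.*

*For λ = 0, these two bounds improve to b_v + 8 and 3.*

For any nonnegative weights on B, one of the listed tours violates at most a φ(λ) fraction of the weight. So two thirds of the edge bounds can be respected. If only constantly many violations may meet at a vertex, one half can be respected. Both fractions are optimal for algorithms that must succeed whenever LP_1 is feasible.

Theorem 1 does not apply to stronger relaxations. For arbitrary algorithms we have a weaker bound, proved in Appendix B.

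▶ **Theorem 3.** *There is a constant δ > 0 for which the following is NP-hard, even when X = V and B = E: distinguish instances that have a tour meeting all vertex and edge bounds from instances in which every tour violates at least δ|B| edges.*

Another way to read the question in [5] is to bound only edges that the LP uses lightly, and then to respect all of these bounds. Here additive degree violation itself can become impossible.

▶ **Theorem 4.** *Let X = V, let θ ∈ [1/2, 2/3) be rational, and put η = 2 − 3θ.*

*(a) If LP_θ is feasible, one can find in polynomial time a tour that violates no edge, costs at most lp_θ/η, and has d_Q(v) ≤ 2⌈b_v/(4η)⌉ + 2 for all v.*

*(b) For every sufficiently large N, there is an instance with feasible LP_θ, lp_θ ≤ 9ηN, and a vertex h with b_h ≤ 9ηN + 2, in which every tour that violates no edge has cost at least N and degree at least N at h.*

At θ = 1/2, part (a) gives cost 2·lp_θ and violation +2. For θ > 17/27 we have 9η < 1, so part (b) rules out every constant additive violation. As θ approaches 2/3, the best factors for both cost and degree are Θ(1/η). At θ = 2/3, a tour without violated edges need not exist.

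Our last result has no edge bounds. The algorithms of [5] work by prescribing degree parities, so it is natural to try to extend them to arbitrary parities. For Y ⊆ V of even size, a *Y-tour* is a connected spanning multigraph whose odd-degree vertices are exactly Y. Without degree bounds, the standard LP for Y-tours (stated in Section 6) has integrality gap at most 11/7 [20].

▶ **Theorem 5.** *For all d ≥ 0 and ε > 0, there is a feasible bounded-degree Y-tour instance in which every Y-tour with degrees at most b_v + d costs at least 2 − ε times the value of the standard LP with degree constraints.*

**Techniques and earlier work.** Each of our LP lower bounds attaches many copies of a gadget to one vertex, so that an additive allowance at that vertex is negligible per copy. The gadget for Theorem 1 is the familiar cycle example for Path TSP, whose gap of 3/2 was recently shown to be the worst possible [15]. The exception is the range λ ≥ 1/6, where we use the classical three-path example, a version of which appears in [5].

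For Theorem 2, we first round the LP to a 2-edge-connected graph using Lau and Zhou [13]. It is known that such a graph can be made Eulerian by doubling a third of its edges [1, 3], but this can multiply degrees by 4/3. We use an ear decomposition to choose a set of *pinned* edges. The key lemma shows that all pinned edges can be used exactly once while every other edge is still used exactly once with probability at least 1/2.

Correcting parity ear by ear is an idea used by Sebő and Vygen [19]. Deleting an edge instead of doubling it is due to Mömke and Svensson [16]; see also [7]. Haddadan and Newman [8] study how rarely edges of LP value 1 must be doubled at half-integral points, without degree bounds. Theorem 4(a) uses Jaeger's two-tree argument [10]. The closest degree bounds we know for closed trails, without costs, are Hasanvand's [9].

## 2 Preliminaries

Graphs may have parallel edges. Only auxiliary graphs may have loops. An *even subgraph* of H is a set C ⊆ E(H), not necessarily connected, in which every vertex has even degree.

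▶ **Theorem 6** (Lau and Zhou [13], for connectivity requirement 2). *Let x ∈ [0,1]^E satisfy x(δ(S)) ≥ 2 whenever ∅ ≠ S ∩ X ≠ X, and x(δ(v)) ≤ b_v for integers b_v. In polynomial time one can find a subgraph H that has two edge-disjoint paths between any two terminals, with c(H) ≤ 2c(x) and d_H(v) ≤ b_v + 6 for all v.*

▶ **Theorem 7** (Edmonds and Johnson [3]). *The convex hull of the even subgraphs of H consists of the vectors y ∈ [0,1]^{E(H)} such that*

  *y(δ(S) ∖ F) + Σ_{e∈F} (1 − y_e) ≥ 1 for all S and all F ⊆ δ(S) with |F| odd.*  (1)

The inequalities (1) can be separated in polynomial time [17].

▶ **Theorem 8** (Király, Lau and Singh [11]). *Let z lie in the base polytope of a matroid on E, and let z(δ(v)) ≤ g_v for integers g_v. In polynomial time one can find a base of cost at most c(z) with at most g_v + 1 edges at each vertex v.*

We also need a two-sided form of the integrality of bounded-degree joins (compare [18, Theorem 36.8]). Appendix A gives a short proof.

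▶ **Lemma 9.** *Let y be a rational point in the convex hull of the even subgraphs of H. In polynomial time one can write y as a convex combination of even subgraphs in which each vertex v has degree 2m_v or 2m_v + 2, where m_v = ⌊y(δ(v))/2⌋.*

## 3 The Lower Bound for Edge Bounds (Warm Up)

Consider a path of ℓ ≥ 2 edges whose internal vertices are terminals of degree two in G. In any tour, the multiplicities of its edges all have the same parity, so we call the path *odd* or *even*.

An odd path contributes at least ℓ edges to the tour. An even path has at most one unused edge, since two unused edges would cut off the terminals between them. It therefore has at least ℓ − 1 repeated edges and contributes at least 2(ℓ − 1) ≥ ℓ edges.

**Proof of Theorem 1.** In both instances below, b_v is the degree of v in G rounded up to an even number. Both graphs are 2-edge-connected, so the all-ones vector is feasible and lp ≤ |E|.

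*Case 1: λ ≥ 1/6.* Join two vertices by three internally disjoint paths of length ℓ. Parity at either end forces at least one path to be even. So every tour violates at least ℓ − 1 of the 3ℓ edges and costs at least 4ℓ − 2. Take ℓ large.

*Case 2: λ < 1/6.* Take a vertex h and N gadgets. Gadget i consists of two vertices s_i and t_i, two internally disjoint s_i–t_i paths of length ℓ, and the edges hs_i and ht_i. Then b_h = 2N and |E| = N(2ℓ + 2).

A tour uses hs_i and ht_i with the same parity, and it uses at least one of them.

- If both multiplicities are even, the gadget contributes at least 1 to viol_Q(h) and at least 2ℓ to the cost.
- If both are odd, parity at s_i forces one path to be odd and the other to be even. The gadget then has at least ℓ − 1 violated edges and costs at least 2 + ℓ + 2(ℓ − 1) = 3ℓ.

Since E[viol_Q(h)] ≤ 2λN + D, the expected number of gadgets of the second kind is at least M = (1 − 2λ)N − D. The expected number of violated edges is thus at least (ℓ − 1)M, and the expected cost is at least 2ℓN + ℓM. Divided by |E|, these quantities tend to 1/2 − λ and 3/2 − λ as N and ℓ grow. ◀

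▶ **Remark 10.** Like the gap example of [5], these instances have no tour that meets every bound. They become feasible if we add an edge between the two ends in Case 1, or a second edge hs_i for each i in Case 2. Give the new edges cost W. A random tour of expected cost at most α·lp uses one of them with probability at most α·lp/W. So for each fixed α and large enough W, the lower bounds hold on feasible instances for all such random tours.

## 4 A Matching Algorithm

Theorem 2 follows from a statement about 2-edge-connected graphs. An edge is *doubled* if the tour uses it twice.

▶ **Proposition 11.** *Let H be 2-edge-connected and let λ ∈ [0, 1/6] be rational. In polynomial time one can list a distribution over spanning tours Q of H, each using every edge at most twice, such that:*

1. *each edge is doubled with probability at most 1/2 − λ;*
2. *every Q has at most λd_H(v) + 6 doubled edges at each vertex v;*
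3. *every Q has d_Q(v) ≤ d_H(v) + 9 for all v.*

*For λ = 0, the constants 6 and 9 can both be replaced by 3.*

**Free and pinned ears.** Fix a root r and an ear decomposition P_1, …, P_k of H. The ears partition E(H). Each P_i is a path or a cycle whose ends lie in {r} ∪ P_1 ∪ … ∪ P_{i−1} and whose internal vertices are new. The two ends of a cycle coincide. Every vertex other than r is internal to exactly one ear.

Form an auxiliary graph on V(H) with one edge for each ear, joining the two ends of that ear. Choose a maximal forest Φ of this graph. Call the ears in Φ *free* and the other ears *pinned*. By maximality,

  the two ends of every ear lie in the same component of Φ.  (2)

Orient each tree of Φ towards one of its vertices, so that every vertex is the tail of at most one free ear. Orient the pinned ears so that their in-degree and out-degree differ by at most one at each vertex. Every graph has such an orientation.

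Each ear now has a *first* edge at its tail and a *last* edge at its head. These coincide if the ear is a single edge. By induction on the ears, deleting all first edges from H leaves a spanning tree, and so does deleting all last edges.

Let F_v be the set of first edges of pinned ears with tail v. Let L_v be the set of last edges of pinned ears with head v. These are disjoint subsets of δ_H(v), and

  |F_v| ≤ |L_v| + 1.  (3)

The *pinned edges* are the edges of I = ⋃_v F_v.

**From even subgraphs to tours.** Given an even subgraph C, define Q(C) as follows. Take each edge of C once. Omit each last edge that is not in C. Take every other edge twice.

▶ **Lemma 12.** *Q(C) is a spanning tour. At most 3 + |F_v ∖ C| of its doubled edges meet v, and for v = r the 3 can be replaced by 1. Moreover,*

  *d_{Q(C)}(v) ≤ d_H(v) + 3 + |F_v ∖ C| − |L_v ∖ C|.*

**Proof.** The degrees of Q(C) have the same parities as those of C. Also, Q(C) contains the spanning tree obtained by deleting all last edges. So it is a spanning tour.

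Every edge at v is of one of the following kinds:

- an edge of the ear that has v as an internal vertex (two such edges, or none if v = r);
- the first edge of a free ear with tail v (at most one);
- an edge of F_v;
- the last edge of an ear with head v.

Last edges are never doubled, which gives the bound on doubled edges. The degree of v equals d_H(v), plus the number of doubled edges at v, minus the number of omitted edges at v. All edges of L_v ∖ C are omitted. ◀

Lemma 12 suggests requiring I ⊆ C. The danger is that this could force some other edge out of C, as would happen in a cut of three edges of which two are pinned. The choice of Φ prevents this.

▶ **Lemma 13.** *Some even subgraph contains I. If C_0 is uniformly random among the even subgraphs that contain I, then Pr[e ∉ C_0] ∈ {0, 1/2} for every edge e.*

**Proof.** The first edges form the complement of a spanning tree. So each set of first edges extends to exactly one even subgraph by adding tree edges. This proves existence. It also shows that H − I is connected.

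The claim is clear for e ∈ I. If e lies on a cycle Z of H − I, then C ↦ C △ Z is a bijection of the sample space that changes whether e is present. The probability is then 1/2.

Otherwise e is a bridge of H − I, so there is a set S with δ_H(S) ∖ I = {e}. Let P be the earliest ear with an edge in δ_H(S). The root and the earlier ears form a connected graph that does not cross this cut. Hence both ends of P lie on the same side, and P has a positive even number of edges in the cut. An ear contains at most one edge of I. It follows that P is pinned, and that its edges in the cut are exactly e and its first edge f ∈ I.

A free ear contains neither e nor an edge of I, so it does not cross the cut. Each component of Φ therefore lies on one side. By (2), every ear has an even number of edges in the cut. An ear other than P has at most one edge there, so it has none.

Thus δ_H(S) = {e, f}. An even subgraph that contains f must also contain e, so Pr[e ∉ C_0] = 0. ◀

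**Proof of Proposition 11.** The vector with all entries 2/3 satisfies (1). Indeed, if |F| ≥ 3, the edges of F contribute at least 1. If |F| = 1, the cut has a second edge, and the two edges contribute 1/3 + 2/3. By Lemma 9 we can therefore list a random even subgraph C_1 that misses each edge with probability exactly 1/3.

Let C equal C_1 with probability 6λ, and C_0 otherwise. By Lemma 13,

  2λ ≤ Pr[e ∉ C] ≤ 2λ + (1 − 6λ)/2 = 1/2 − λ for every edge e,  (4)

with equality on the left for e ∈ I.

We next replace this distribution by one with the same marginals in which |F_v ∖ C| and |L_v ∖ C| are always close to their means. Build a graph H′ as follows. For each v, add two vertices v^F and v^L and the edges vv^F and vv^L. Move the v-ends of the edges in F_v to v^F, and those of the edges in L_v to v^L.

Each even subgraph of H extends uniquely to an even subgraph of H′, and this is a bijection. The mean of the extension of C can be computed. For C_1 we have an explicit list. For C_0, each edge indicator is an affine function over GF(2) of independent fair bits, one for the first edge of each free ear.

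Apply Lemma 9 in H′ to this mean, and let C now denote the resulting random even subgraph restricted to H. The marginals are unchanged, so (4) still holds. The degree of v^F always lies in {2m, 2m + 2} for some fixed m. Hence |F_v ∩ C| always lies between 2m − 1 and 2m + 2, and so it is within 3 of its mean. The same holds for L_v. By (4), every listed C satisfies

  |F_v ∖ C| ≤ 2λ|F_v| + 3 and |L_v ∖ C| ≥ 2λ|L_v| − 3.  (5)

Output Q(C). Property 1 follows from (4), because only edges outside C are doubled.

For property 2, first let v ≠ r. Then |F_v| + |L_v| ≤ d_H(v) − 2, so (3) gives 2|F_v| ≤ d_H(v). By Lemma 12 and (5), at most λd_H(v) + 6 doubled edges meet v. At the root, the bound is 1 + λ(d_H(r) + 1) + 3, which is at most λd_H(r) + 6.

For property 3, combine Lemma 12 with (3) and (5):

  d_{Q(C)}(v) − d_H(v) ≤ 9 + 2λ(|F_v| − |L_v|) ≤ 9 + 1/3.

The left side is an integer, so it is at most 9.

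If λ = 0, then I ⊆ C for every listed C, and Lemma 12 gives the constant 3 in both places. ◀

> **Algorithm 1** Rounding with edge bounds.
>
> **Input:** An instance (G, X, c, b, B) with feasible LP_1, and λ ∈ [0, 1/6].
> **Output:** A distribution over tours.
>
> (a) Solve LP_1 to obtain x. Replace each e ∉ B by two parallel edges of cost c_e and value x_e/2.
> (b) Apply Theorem 6. Let H be the 2-edge-connected component of the result that contains X.
> (c) Apply Proposition 11 to H, and read its tours as tours of G.

**Proof of Theorem 2.** The terminals are pairwise 2-edge-connected in the subgraph from Theorem 6, so H exists. It has c(H) ≤ 2·lp and d_H(v) ≤ b_v + 6.

A bounded edge has at most one copy in H, so it is violated only if that copy is doubled. Property 1 bounds the probability of this by 1/2 − λ. It also bounds the expected cost by (3/2 − λ)c(H) ≤ (3 − 2λ)·lp. Every listed tour costs at most 2c(H) ≤ 4·lp.

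Property 2 gives viol_Q(v) ≤ λ(b_v + 6) + 6 ≤ λb_v + 7. Property 3 gives d_Q(v) ≤ b_v + 15, and parity lowers this to b_v + 14. For λ = 0, the same argument gives 3 and b_v + 8. ◀

## 5 Respecting Every Edge Bound

**Proof of Theorem 4(b).** Take N copies of the Petersen graph that share one vertex r and are otherwise disjoint. Add a vertex h adjacent to each of the other 9N vertices. Let B = E. Edges at h cost 1 and all other edges cost 0. Set b_r = 2N and b_h = 2⌈9ηN/2⌉, and set b_v = 2 elsewhere.

Put x_e = θ on the Petersen edges and x_e = η on the edges at h. Note that η ≤ 1/2 ≤ θ. The degree constraints hold because 3θ + η = 2.

For the cut constraints, take a nonempty set S with r ∉ S, and recall that the Petersen graph is 3-edge-connected.

- If h ∉ S, the cut contains three Petersen edges and an edge at h. Its value is at least 3θ + η = 2.
- If h ∈ S, each copy that meets S contributes at least 3θ, and each other copy contributes 9η. The total is at least 2 for large N.

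So x is feasible, and it costs 9ηN.

Now let Q be a tour that violates no edge, and suppose it uses no edge between h and some copy. The restriction of Q to that copy is connected and spanning, since r is its only link to the rest of Q. It has even degree at nine vertices, and hence at all ten. In a cubic graph such a subgraph is a Hamiltonian cycle, and the Petersen graph has none. So Q uses at least N edges at h. ◀

A single Petersen graph with x_e = 2/3 on every edge shows that, at θ = 2/3, every tour may have to violate an edge.

**Proof of Theorem 4(a).** Let x be optimal for LP_θ. Replace each e ∉ B by four parallel edges of value x_e/4, so that all values are at most θ. It suffices to find a tour that repeats no edge of this graph. Put

  x′_e = min{1/2, x_e/(2η)} and b′_v = 2⌈b_v/(4η)⌉.

Then x′(δ(v)) ≤ b′_v.

We claim that every cut has x′-value at least 2. Suppose exactly j of its edges have x′_e = 1/2. If j ≥ 4, we are done. For 0 ≤ j ≤ 3 we have 2 − jθ ≥ (4 − j)η, because this inequality is linear in j and holds at j = 0 and j = 3. The value of the cut is therefore at least j/2 + (2 − jθ)/(2η) ≥ 2.

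Replace each edge by two opposite arcs of value x′_e/2, and fix a root. Every nonempty set that avoids the root has entering value at least 1. By the description of the arborescence polyhedron [2], these arc values dominate a convex combination of spanning arborescences. Forgetting directions gives a point w in the spanning tree polytope with w ≤ x′. Each vertex has in-degree at most 1 in an arborescence, so w(δ(v)) ≤ 1 + b′_v/2.

Let z = 2w, and let ρ be the graphic rank function. The union of two copies of the graphic matroid has rank function

  F ↦ min_{A⊆F} (|F ∖ A| + 2ρ(A)).

We have z ≤ 1, z(A) ≤ 2ρ(A) for all A, and z(E) = 2(|V| − 1). So z lies in the base polytope of this union.

Theorem 8 now gives two edge-disjoint spanning trees T_1 and T_2. Their total cost is at most 2c(x′) ≤ lp_θ/η, and their total degree at v is at most b′_v + 3. Add to T_1 the subset of T_2 that has the same odd-degree vertices as T_1. The result is a tour with no repeated edge. Its degrees are even, so they are at most b′_v + 2. ◀

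## 6 Prescribed Parities

In the bounded-degree Y-tour problem, b_v is odd exactly for v ∈ Y. The standard LP [19, 20], with degree constraints added, minimizes c(x) over x ≥ 0 subject to

  x(δ(S)) ≥ 2 for all ∅ ≠ S ⊊ V with |S ∩ Y| even,

  x(δ(𝒫)) ≥ |𝒫| − 1 for all partitions 𝒫 of V,

  x(δ(v)) ≤ b_v for all v ∈ V.

Here δ(𝒫) is the set of edges that join different parts of 𝒫.

**Proof of Theorem 5.** Let k ≥ 2 and let N be even. Take a vertex h and N gadgets. Each gadget has vertices v, u_1, …, u_k, edges hu_i of cost 0, and edges u_i v of cost 1. Set Y = V ∖ {h} and b_h = kN, and give every other vertex the bound 3.

*The LP.* Put value 1 on each edge hu_i and value 1/(k − 1) on each edge u_i v. The degree constraints hold. Consider the spanning trees that take all edges at h and one edge at each v. Our vector dominates their average, so the partition constraints hold.

For the cut constraints we may assume h ∉ S, so |S| is even. Each gadget that meets S contributes at least 1 to the cut, so we may assume that S lies in one gadget. If S contains two of the u_i, their edges to h give value 2. Otherwise S = {v, u_i}, and the value is 1 + (k − 1)/(k − 1) = 2. The LP value is thus at most Nk/(k − 1).

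*Integral solutions.* Every edge meets exactly one vertex of type u, and each such vertex has odd degree in a Y-tour Q. In each gadget, some u_i lies on a path from v to h in Q, and so has degree at least 3. Hence Q has at least N(k + 2) edges. If d_Q(h) ≤ kN + d, at least 2N − d of them cost 1. The ratio to the LP value is at least (2 − d/N)(k − 1)/k, which exceeds 2 − ε for large k and N.

*Feasibility.* In half of the gadgets, use u_1v once, hu_1 twice, and every other hu_i once. In the remaining gadgets, use u_1v once, u_2v twice, and hu_i once for each i ≥ 2. This is a Y-tour with degree kN at h and degree at most 3 elsewhere. ◀

## 7 Conclusion

For rounding LP_1, the trade-off between the number of violated edge bounds and their concentration at a vertex is exactly φ(λ). We have not determined the best cost ratio along this trade-off. For λ ≤ 1/6, the best expected ratio lies between 3/2 − λ and 3 − 2λ. Nor do our examples improve the lower bound of 4/3 for closed tours without edge bounds.

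When B = E, the inequalities (1) are valid for tours that violate no edge, and they cut off the LP solutions used in Theorem 1. The best fraction for general algorithms on feasible instances therefore remains open between δ and 1/3. The LP solution in Theorem 4(b) does satisfy (1), since its entries are at most 2/3 and its cuts have value at least 2.

Two further questions remain. For X = V, what is the largest θ at which exact edge bounds are compatible with additive degree violation? It lies between 1/2 and 17/27. And do bounded-degree Y-tours admit a (2, +O(1))-approximation? We have not proved an upper bound to match Theorem 5.

## References

[1] J.-C. Bermond, B. Jackson, F. Jaeger. Shortest coverings of graphs with cycles. *J. Combin. Theory Ser. B*, 1983.

[2] J. Edmonds. Optimum branchings. *J. Res. Nat. Bur. Standards B*, 1967.

[3] J. Edmonds, E. L. Johnson. Matching, Euler tours and the Chinese postman. *Math. Program.*, 1973.

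[4] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 1998.

[5] Z. Friggstad, R. Mousavi. Bi-criteria approximation algorithms for bounded-degree subset TSP. *ISAAC*, 2022.

[6] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[7] S. Gupta, M. Sohrabi, L. Tunçel. Approximating graphic TSP by b-matchings. arXiv:2611.13585, 2026.

[8] A. Haddadan, A. Newman. Towards improving Christofides algorithm for half-integer TSP. *ESA*, 2019.

[9] M. Hasanvand. Spanning tree-connected subgraphs with small degrees. arXiv:2205.05044, 2022.

[10] F. Jaeger. A note on sub-Eulerian graphs. *J. Graph Theory*, 1979.

[11] T. Király, L. C. Lau, M. Singh. Degree bounded matroids and submodular flows. *Combinatorica*, 2012.

[12] M. Lampis. Improved inapproximability for TSP. *Theory of Computing*, 2014.

[13] L. C. Lau, H. Zhou. A unified algorithm for degree bounded survivable network design. *Math. Program.*, 2015.

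[14] J. Lee, J. Kwak, H.-C. An. Improved algorithms for bounded-degree (subset) traveling salesman problems. arXiv:2606.31907, 2026.

[15] H. Li. The integrality gap for Path TSP is 3/2. arXiv:2612.22861, 2026.

[16] T. Mömke, O. Svensson. Removing and adding edges for the traveling salesman problem. *J. ACM*, 2016.

[17] M. W. Padberg, M. R. Rao. Odd minimum cut-sets and b-matchings. *Math. Oper. Res.*, 1982.

[18] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[19] A. Sebő, J. Vygen. Shorter tours by nicer ears. *Combinatorica*, 2014.

[20] V. Traub. Improving on best-of-many-Christofides for T-tours. *Oper. Res. Lett.*, 2020.

## A Proof of Lemma 9

Among all distributions over even subgraphs with mean y, choose one that minimizes the expectation of Σ_u d_C(u)². Suppose that its support contains C and C′ with d_C(v) ≥ d_{C′}(v) + 4 for some v. Write Δ(u) = |d_C(u) − d_{C′}(u)|, which is even for every u.

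Color C ∖ C′ red and C′ ∖ C blue. At each vertex, pair red edges with blue edges until one color runs out. Following these pairs splits C △ C′ into edge-disjoint trails. Each trail has either no unpaired end or two. Vertex u has exactly Δ(u) unpaired ends, all of the same color.

View each trail with two unpaired ends as an edge of an auxiliary graph. All degrees in this graph are even, so it has a cycle through v, possibly a loop. Let Z be the union of the trails on this cycle. Then Z is an even subgraph contained in C △ C′.

Replace the pair C, C′ by C △ Z, C′ △ Z. The sum of the two incidence vectors is unchanged. At a vertex u of the auxiliary cycle, Δ(u) ≥ 2 becomes |Δ(u) − 4|, which is no larger and is strictly smaller at v. At other vertices, Δ(u) is unchanged. Moving some probability to the new pair therefore lowers the objective, a contradiction.

So the degrees of each vertex in the support differ by at most 2. Since they are even and have mean y(δ(v)), they lie in {2m_v, 2m_v + 2}.

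Now intersect the polytope of Theorem 7 with the constraints that the degree of each v lies in [2m_v, 2m_v + 2]. The same argument applies to every point of this intersection, so it is an integral polytope. It has a polynomial-time separation oracle. The algorithmic version of Carathéodory's theorem [6] then finds the decomposition. ◀

## B Proof of Theorem 3

Consider 3-CNF formulas in which every clause has three distinct variables and every variable occurs exactly five times. For some γ > 0, it is NP-hard to distinguish satisfiable formulas of this kind from those in which every assignment fails at least a γ fraction of the clauses [4]. Let the formula have n variables and m clauses, so that 5n = 3m. Our gadgets are in the style of those used for TSP in [12].

**Construction.** A *link* between two vertices is a path of two edges through a new vertex. Start with a vertex h.

For each variable, create a cycle z_0, …, z_19. Its *true matching* consists of the edges z_j z_{j+1} with j even. Its *false matching* consists of the other ten edges.

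Give occurrence i ∈ {0, …, 4} of the variable a *literal edge*. This is z_{4i+1}z_{4i+2} if the occurrence is positive, and z_{4i+2}z_{4i+3} if it is negative. A literal edge thus belongs to the matching that makes its literal false.

Link to h every cycle vertex that is not on a literal edge. Every cycle edge that is not a literal edge then has an end linked to h. For a clause with literal edges a_1a′_1, a_2a′_2 and a_3a′_3, add links from a′_1 to a_2, from a′_2 to a_3, and from a′_3 to a_1. These links and literal edges form the *clause cycle*.

Each vertex of a variable cycle now has exactly one link. Let X = V and B = E. Set b_h = 10n, and set b_v = 2 elsewhere. The number of edges is 20n + 2(10n + 3m) = 30m.

**Completeness.** Given a satisfying assignment, take all links and the corresponding matching in each variable cycle. Every vertex has degree exactly b_v. A component without h contains no vertex linked to h, so it uses only literal edges and clause links. It would then be a clause cycle whose three literals are all false. No such component exists, so we have a tour that meets every bound.

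**Soundness.** Suppose a tour violates t edges. Call a variable *clean* if no edge of its cycle, and no edge of a link incident to its cycle, is violated. At most 2t variables are not clean.

A link with no violated edge has both of its edges used exactly once, because its middle vertex has positive even degree. On the cycle of a clean variable, the tour therefore uses exactly one cycle edge at each vertex. These edges form one of the two matchings, which assigns a value to the variable.

If a clause had three clean variables and three false literals, its clause cycle would be a component of the tour that misses h. So, however the other variables are set, at most 10t clauses fail. For a formula of the second kind, this gives t ≥ γm/10 = (γ/300)|B|. The theorem follows with δ = γ/300. ◀
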